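# A Converse to the Multi-Resolution Oracle Inequality for Additive Models With Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oracle inequality of Yao and Zhang for the multi-resolution group Lasso charges a weak group of coefficients in proportion to its norm, although its squared norm would suffice for independent covariates. We prove that the larger charge is unavoidable. We consider Gaussian additive regression with uniform marginals, and any permutation invariant class defined by upper bounds on the dyadic cosine blocks of the components. We determine the minimax in-sample risk under the least favorable design, up to absolute constants, for every sample size, dimension and upper bound on the eigenvalues of the design. The lower bound also holds out of sample, and for designs whose population compatibility coefficient is arbitrarily close to one. The upper bound is attained by one estimator, defined by a combinatorial search. When at most $\sqrt p$ of the $p$ components are nonzero and enough resolution levels are used, the bound of Yao and Zhang has the minimax order apart from its prediction factor. It follows that under a compatibility condition alone, the usual rate for $s$ Sobolev components holds if and only if the smoothness $\alpha$ exceeds $1/2$. Its nonparametric term is multiplied by $\sqrt{\log(es)}$ at $\alpha=1/2$ and by a power of $s$ below that value.

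## 1 Introduction

An additive model explains a response by a sum of univariate functions,
$$
y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\sum_{j=1}^p f_j(x_j),\qquad i=1,\dots,n. \tag{1}
$$
Stone (1985) showed that for fixed $p$ and $\alpha$-smooth components, $f$ can be estimated at the univariate squared error rate $n^{-2\alpha/(2\alpha+1)}$.

For large $p$, most of the theory assumes $\alpha>1/2$ and some form of sparsity. After the work of Meier, van de Geer and Bühlmann (2009), the rate
$$
s\{n^{-2\alpha/(2\alpha+1)}+(\log p)/n\} \tag{2}
$$
for $s$ nonzero components was obtained under various side conditions by Koltchinskii and Yuan (2010), Raskutti, Wainwright and Yu (2012), Suzuki and Sugiyama (2013) and Tan and Zhang (2019). When the smoothness norms of the components lie in an $\ell_q$ ball with $q<1$, Yuan and Zhou (2016) found the rate
$$
n^{-2\alpha/(2\alpha+1)}+\{(\log p)/n\}^{1-q/2}. \tag{3}
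$$
For uniformly bounded $f$, Raskutti, Wainwright and Yu gave another upper bound, which up to logarithms is
$$
s^{1/(2\alpha)}n^{-1/2}+s(\log p)/n. \tag{4}
$$

Yao and Zhang (2020) derived (2), (3) and (4) for a single convex estimator, the multi-resolution group Lasso (MR-GL). It splits each component into dyadic frequency blocks and penalizes the empirical norm of each block. Their Theorem 1 states that with high probability, for every approximation $\bar f=\sum_{j,k}\bar f_{j,k}$,
$$
\|\hat f-f\|_n^2\le 2\|\bar f-f\|_n^2+C^*_{\rm pred}\sum_{j,k}\lambda_{j,k}^2\wedge\big(\lambda_{j,k}\|\bar f_{j,k}\|_n\big). \tag{5}
$$
Here $\lambda_{j,k}$ are the penalty levels. The prediction factor $C^*_{\rm pred}$ is bounded under a compatibility condition.

A compatibility condition limits cancellation between components, but it lets them reinforce one another. The minimax lower bounds known to us, including those in the papers above and in Yang and Tokdar (2015), use designs under which the components are orthogonal up to constants. The recent study of dependent designs by Ferrere, Gamboa and Loubes (2026) works with uniform bounds on the joint density, and its rates are again linear in the number of components. For such designs a block with norm $\tau\ll\lambda$ can be discarded at cost $\tau^2$, whereas (5) charges $\lambda\tau$. These lower bounds therefore do not tell us whether (5) can be improved under its own assumptions. Bellec (2018) proved that the compatibility constant enters the risk of the Lasso, but that result concerns one estimator.

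In this paper we prove a lower bound for all estimators and for every array of block norms, together with a matching upper bound for the in-sample risk. The bound (5) can be improved in two ways. The price $\log p$ of locating the $j$-th largest component can be lowered to $\log(ep/j)$, and a nonconvex estimator can dispense with the prediction factor. On the classes considered here, no further gain beyond a constant is possible in the worst case over designs.

The general formula yields new minimax rates. It shows that under a compatibility condition alone, (2) fails for Sobolev classes with $\alpha\le 1/2$, and (3) does not extend to $q>1$. It also shows that for $n^{\alpha/(2\alpha+1)}\ll s\le n^\alpha$ the first term of (4) is attained under dependent designs, while the corresponding term of the in-sample risk is of smaller order under independence.

The main difficulty is to make all resolution levels contribute to one lower bound. Repeating a covariate is not enough. With $s$ identical covariates the model is univariate with radius $s$, and at $\alpha=1/2$ its risk is of order $sn^{-1/2}$, with no logarithm. We instead let the covariates be differently scrambled versions of one latent variable. This idea has a geometric precedent: Minkowski sums of randomly rotated convex bodies are nearly round (Bourgain, Lindenstrauss and Milman, 1988).

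**Notation:** We write $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$ and $a\wedge b=\min(a,b)$. For a function on $[0,1]$, $\|\cdot\|_r$ is the Lebesgue $L_r$ norm. Constants implied by $\lesssim$ and $\asymp$ are absolute, except in the corollaries, where they may depend on $\alpha$.

## 2 Multi-resolution classes

We first describe the functions and the designs, and then define the quantity that turns out to be the minimax risk.

### 2.1 Profiles and designs

In (1) the $X_i$ are iid with law $P$ on $[0,1]^p$. The errors are iid $N(0,\sigma^2)$, independent of the design, with $\sigma>0$ known.

Let $u_\ell(x)=\sqrt2\cos(\pi\ell x)$ and $V_k={\rm span}\{u_\ell:2^k\le\ell<2^{k+1}\}$ for $k\ge0$. Each component has mean zero, so that $f_j=\sum_{k\ge0}f_{j,k}$ in $L_2$ with $f_{j,k}\in V_k$.

A *profile* is a nonnegative array $\tau=(\tau_{j,k})_{1\le j\le p,\,k\ge0}$ with square summable rows. Put
$$
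t_j(K)=\Big(\sum_{k\ge K}\tau_{j,k}^2\Big)^{1/2},\qquad t_j=t_j(0),
$$
and order the rows so that $t_1\ge\dots\ge t_p$. For $r\in\{2,\infty\}$ let
$$
\mathcal F_r(\tau)=\big\{f:\ \|f_{\pi(j),k}\|_r\le\tau_{j,k}\text{ for all }j,k,\text{ for some permutation }\pi\big\}.
$$
Sparse Sobolev classes and $\ell_q$ balls of smoothness norms are unions of classes $\mathcal F_2(\tau)$.

For an integer $1\le\Lambda\le p$, let $\mathcal P(\Lambda)$ be the set of laws with uniform marginals such that
$$
\Big\|\sum_j g_j(x_j)\Big\|_{L_2(P)}^2\le\Lambda\sum_j\|g_j\|_2^2\qquad\text{for all mean zero }g_j. \tag{6}
$$
Independent covariates belong to $\mathcal P(1)$. For $\Lambda=p$, condition (6) always holds.

Let $R(\mathcal F,P)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_n^2$, and define $\bar R(\mathcal F,P)$ in the same way with the $L_2(P)$ norm. The estimator may depend on $P$. Finally, let
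$$
R^*(\mathcal F,\Lambda)=\sup_{P\in\mathcal P(\Lambda)}R(\mathcal F,P).
$$

### 2.2 A complexity measure

For $a\in[0,\infty)^p$ define
$$
H_\Lambda(a)=\min_{A\subseteq\{1,\dots,p\}}\Big\{\Big(\sum_{j\in A}a_j\Big)^2+\Lambda\sum_{j\notin A}a_j^2\Big\}.
$$
This is a version of the squared $K$-functional between $\ell_1$ and $\ell_2$; see Montgomery-Smith (1990). It satisfies $H_\Lambda(a)\ge\sum_ja_j^2$. For $P\in\mathcal P(\Lambda)$ and mean zero $g_j$ with $\|g_j\|_2\le a_j$,
$$
\Big\|\sum_jg_j\Big\|^2_{L_2(P)}\le2H_\Lambda(a). \tag{7}
$$

Let $\sigma_n=\sigma/\sqrt n$, $\lambda_k=\sigma_n2^{k/2}$, $L_j=\log(ep/j)$ and $\mu_j=\sigma_nL_j^{1/2}$. With $S_j(K)=\sum_{k<K}\lambda_k^2\wedge(\lambda_k\tau_{j,k})$, define
$$
\begin{aligned}
\Phi&=\inf_{K_1,\dots,K_p\ge0}\Big\{\sum_jS_j(K_j)+H_\Lambda\big(t_1(K_1),\dots,t_p(K_p)\big)\Big\},\\
\Psi&=\min_{J\subseteq\{1,\dots,p\}}\Big\{\sum_{j\in J}\mu_j^2\wedge(\mu_jt_j)+H_\Lambda\big((t_j1\{j\notin J\})_{j}\big)\Big\},
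\end{aligned}\tag{8}
$$
and let $Q_\Lambda(\tau)=\Phi+\Psi$.

The term $\Phi$ is the cost of estimating the components, and $\Psi$ is the cost of locating them. In both, the retained part is charged as in (5) and the discarded part is charged through (7).

## 3 Theoretical Results

We state the general bounds, evaluate them for three families of classes, and compare them with (5). All proofs are in the Appendix.

### 3.1 General error bounds

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $n,p,\Lambda,\sigma$, every profile $\tau$ and every $\eta\in(0,1]$, some $P\in\mathcal P(\Lambda)$ with joint density at least $1-\eta$ satisfies*
$$
R(\mathcal F_\infty(\tau),P)\wedge\bar R(\mathcal F_\infty(\tau),P)\ \ge\ c\,\eta\,\{\sigma^2\wedge Q_\Lambda(\tau)\}.
$$
*For $\Lambda=1$, $P$ is the uniform law on the cube.*

The density bound gives $\|\sum_jg_j\|^2_{L_2(P)}\ge(1-\eta)\sum_{j,k}\|g_{j,k}\|_2^2$ for mean zero $g_j$. By the Cauchy–Schwarz inequality, the population compatibility coefficient of Yao and Zhang is then at least $\sqrt{1-\eta}$ for every active set and every cone. The design depends on $\tau/\sigma_n$.

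For the upper bound, consider finitely supported arrays $h=(h_{j,k})$, where $h_{j,k}\in V_k$ is a function of $x_j$. Put $h_j=\sum_kh_{j,k}$ and
$$
{\rm pen}(h)=\sum_{j,k}\lambda_k\|h_{j,k}\|_n+\sum_j\mu_j\|h\|_{(j)},
$$
where $\|h\|_{(j)}$ is the $j$-th largest of $\|h_1\|_n,\dots,\|h_p\|_n$.

For a vector $\kappa$ of $p$ nonnegative integers, let $E_\kappa$ be the space of additive functions whose $j$-th component uses only the levels $k<\kappa_j$. If $\kappa$ has $m$ nonzero entries, put $\Delta(\kappa)=\sum_j(2^{\kappa_j}-1)+mL_m$, where $mL_m=0$ for $m=0$. Our estimator is $\hat f=\hat g+\sum_j\hat h_j$, where $(\hat\kappa,\hat g,\hat h)$ minimizes, to within $\sigma_n^2$,
$$
\Big\|y-g-\sum_jh_j\Big\|_n^2+128\{\sigma_n^2\Delta(\kappa)+{\rm pen}(h)\},\qquad g\in E_\kappa. \tag{9}
$$

**Theorem 2.** *For every $\Lambda$, every $P\in\mathcal P(\Lambda)$, every profile $\tau$ and every $f\in\mathcal F_2(\tau)$, the estimator (9) satisfies*
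$$
\mathbb E\|\hat f-f\|_n^2\lesssim Q_\Lambda(\tau)+\sigma^2/n .
$$

The estimator does not depend on $\tau$, $\Lambda$ or $P$, but we do not know how to compute it efficiently. It combines model selection (Birgé and Massart, 2001) with sorted weights, as in Bellec, Lecué and Tsybakov (2018) and, for additive models, Abramovich (2024). Zhang and Zhang (2012) showed for linear models that capped $\ell_1$ prediction bounds need no compatibility condition once the penalty is allowed to be concave.

**Theorem 3.** *Let $\mathcal T$ be a nonempty set of profiles, and suppose $\bigcup_{\tau\in\mathcal T}\mathcal F_\infty(\tau)\subseteq\mathcal F\subseteq\bigcup_{\tau\in\mathcal T}\mathcal F_2(\tau)$. For all $n,p,\Lambda,\sigma$,*
$$
R^*(\mathcal F,\Lambda)\asymp\sigma^2\wedge\sup_{\tau\in\mathcal T}Q_\Lambda(\tau).
$$
*The same holds if the designs are also required to have joint density at least $1/2$.*

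Since $Q_\Lambda(a\tau)\le a^2Q_\Lambda(\tau)$ for $a\ge1$, it is enough that the inclusions hold up to constant multiples, at the price of changing the constants.

### 3.2 Minimax rates for smoothness classes

In this subsection $\sigma=1$ and $1\le s\le p$. Let $\|f_j\|_{\alpha,r}$ be the $\ell_r$ norm of the sequence $(2^{\alpha k}\|f_{j,k}\|_2)_{k\ge0}$. The case $r=2$ is a Sobolev-type norm.

**Corollary 1.** *Let $\alpha>0$ and $1\le r\le\infty$. Let $\mathcal F$ consist of the functions with at most $s$ nonzero components, each satisfying $\|f_j\|_{\alpha,r}\le1$. With $b=s\wedge\Lambda$,*
$$
R^*(\mathcal F,\Lambda)\asymp1\wedge\Big\{\Gamma\,s\,n^{-\frac{2\alpha}{2\alpha+1}}+\frac{s\log(ep/s)}n\Big\},\qquad
\Gamma=\begin{cases}1,&\alpha>1/2,\\ \{\log(eb)\}^{1-1/r},&\alpha=1/2,\\ b^{(1-2\alpha)/(1+2\alpha)},&\alpha<1/2.\end{cases}
$$

Thus the assumption $\alpha>1/2$ behind (2) cannot be relaxed for Sobolev classes without further restrictions on the design. At $\alpha=1/2$ and $\Lambda=p$, the nonparametric term is $s\sqrt{\log(es)/n}$. Proposition 1 of Yao and Zhang carries a factor of order $\sqrt{\log n}$ at this smoothness. That factor is necessary when $s$ is a power of $n$.

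For $\alpha<1$, the inequalities of Bernstein and Jackson place the Hölder ball between constant multiples of the sets $\{\sup_k2^{\alpha k}\|f_{j,k}\|_\infty\le1\}$ and $\{\|f_j\|_{\alpha,\infty}\le1\}$. Hölder components therefore have the rate for $r=\infty$, with nonparametric term $s\log(es)/\sqrt n$ at $\alpha=1/2$ and $\Lambda=p$. So Sobolev and Hölder classes, which share one rate under independence, have different rates under dependence.

**Corollary 2.** *Let $\alpha>1/2$, $p\ge s^2$ and $L=\log(ep)$. Let $\mathcal F$ be the class of Corollary 1 with $r=2$, restricted either by $\sum_j\|f_j\|_2\le1$ or by $\|f\|_\infty\le1$. Then*
$$
R^*(\mathcal F,\Lambda)\asymp1\wedge\Big[\min\Big\{s\,n^{-\frac{2\alpha}{2\alpha+1}},\ \frac{s^{1/(2\alpha)}}{\sqrt n},\ \Lambda^{\frac1{2\alpha+1}}n^{-\frac{\alpha}{2\alpha+1}}\Big\}+\min\Big\{\frac{sL}n,\sqrt{\frac Ln}\Big\}\Big].
$$

Suppose $n^{\alpha/(2\alpha+1)}\le s\le n^\alpha$. For $\Lambda=p$ the first minimum equals $s^{1/(2\alpha)}n^{-1/2}$, so the first term of (4) cannot be improved. For independent covariates it equals $n^{-\alpha/(2\alpha+1)}$ throughout this range.

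**Corollary 3.** *Let $\alpha>1/2$, $1\le q\le2$, $p\ge n^2\Lambda^4$ and $\mathcal F=\{f:\sum_j\|f_j\|_{\alpha,2}^q\le1\}$. Then*
$$
R^*(\mathcal F,\Lambda)\asymp1\wedge\big[\Lambda^{q-1}\{\log(ep)/n\}^{1-q/2}\big].
$$

If $q>1$ and $p$ is a large enough power of $n$, we may choose $\Lambda$ so that this is of order one. A population compatibility condition then does not even ensure that a uniformly consistent estimator exists.

### 3.3 Connection to the MR-GL

Apply the MR-GL in the cosine basis, counting the constant function as the first basis element and then omitting it. Let $p\ge2$ and take the confidence parameter of Yao and Zhang to be $1/p$.

Their baseline group is then $V_0+\dots+V_{k_*-1}$, where $2^{k_*}\asymp\log(ep)$, and its penalty level is of order $\mu_1$. Their other groups are the spaces $V_k$ with $k_*\le k<k^*$, with penalty levels of order $\lambda_k$.

**Proposition 1.** *Let $P\in\mathcal P(\Lambda)$. Suppose that $\tau$ has at most $\sqrt p$ nonzero rows and that $2^{k^*}\ge2Q_\Lambda(\tau)/\sigma_n^2$. For each $f\in\mathcal F_2(\tau)$ there is a deterministic $\bar f$ for which the right side of (5), with $C^*_{\rm pred}$ replaced by one, has expectation $O(Q_\Lambda(\tau))$.*

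When also $Q_\Lambda(\tau)\le\sigma^2$, Theorem 1 shows that this is the minimax order. The conclusion holds for each such profile separately and for every $\Lambda$, and the penalty levels use neither.

## 4 Least Favorable Designs

From now on we rescale the response so that $\sigma_n=1$, that is, $\sigma^2=n$. We construct the design in three steps: for one covariate, for a cluster of covariates, and for a family of independent clusters.

### 4.1 One covariate

Let $\mathcal W_M=\{\pm e_1,\dots,\pm e_M\}\subset\mathbb R^M$. A *labelling* is a measurable map $\chi:[0,1]\to\mathcal W_M$ that takes each value on a set of measure $1/(2M)$. Let $\omega$ be uniform on $\{-1,1\}^M$.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $K\ge1$ and $M=2^{K-1}$, and let $a=(a_k)_{k\ge0}$ be nonnegative and square summable. Suppose that one of the following holds.*

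*(i) $a_k=0$ for $k\ge K$, and $\rho=c_0M^{-1/2}\sum_k2^{k/2}a_k$.*

*(ii) Either $a_k=0$ for $k<K$ or $M=1$, and $\rho=c_0\|a\|_2$.*

*Then there are a labelling $\chi$ and functions $F_\omega=\sum_kF_{\omega,k}$, with $F_{\omega,k}\in V_k$ and $\|F_{\omega,k}\|_\infty\le a_k$, such that*
$$
\mathbb E\int_0^1F_\omega(x)\,\omega^\top\chi(x)\,dx=\rho .
$$

In case (i) a single labelling serves all levels below $K$. This is why their contributions add up in the lower bound.

### 4.2 Clusters

A *cluster* is a set $C$ of at most $\Lambda$ rows of $\tau$, of one of the two types below. It comes with a value $v_C$, some covariates and latent variables, and a uniformly distributed parameter $\theta_C$ independent of them. It also comes with a signal $F_C$ and a sign $g_C$.

**Type A.** Suppose that for some $K\ge1$ and $M=2^{K-1}$,
$$
\sum_{j\in C}S_j(K)\ge M\qquad\text{or}\qquad\sum_{j\in C}t_j(K)\ge\sqrt M. \tag{10}
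$$
The value is $v_C=M$, and the cluster uses $|C|$ covariates.

In the first case of (10), choose $a_{j,k}\le\tau_{j,k}\wedge2^{k/2}$, supported on $k<K$, with $\sum_{j,k}2^{k/2}a_{j,k}=M$. In the second case, choose $a_{j,k}\le\tau_{j,k}$, supported on $k\ge K$, with $\sum_j\|a_j\|_2=\sqrt M$. Lemma 1 gives $\chi_j$, $F_{j,\omega}$ and $\rho_j$ for each row, and in both cases
$$
\sum_{j\in C}\rho_j=c_0\sqrt M,\qquad\sum_{j\in C}\|a_j\|_2^2\le M. \tag{11}
$$

Take signed permutation matrices $O_j$, to be chosen in the proof. Draw a latent $w$ uniformly from $\mathcal W_M$. Given $w$, draw the covariates $x_j$ independently and uniformly from $\chi_j^{-1}(O_jw)$. Set
$$
\theta_C=\omega,\qquad F_C=\sum_{j\in C}F_{j,O_j\omega}(x_j),\qquad g_C=\omega^\top w .
$$

**Type B.** Let $N\ge1$ be an integer and $T_C=\sum_{j\in C}t_j$. The value is $v_C=T_C^2\wedge\log(2N)$, and the cluster uses $N|C|$ covariates. Clusters of value zero are discarded.

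Apply Lemma 1(ii) with $M=1$ to the rows $a_{j,k}=\tau_{j,k}\sqrt{v_C}/T_C$. Draw independent uniform signs $w_1,\dots,w_N$. Given them, draw the covariates $x_{j,\nu}$ independently and uniformly from $\chi_j^{-1}(w_\nu)$. Set
$$
\theta_C=(\nu,\omega)\in\{1,\dots,N\}\times\{-1,1\},\qquad F_C=\sum_{j\in C}F_{j,\omega}(x_{j,\nu}),\qquad g_C=\omega w_\nu .
$$

A family of clusters is *admissible* if its sets of rows are disjoint and it uses at most $p$ covariates in all. Its total value is $v=\sum_Cv_C$.

**Proposition 2.** *For every admissible family and every $\eta\in(0,1]$, there is a design $P\in\mathcal P(\Lambda)$ with density at least $1-\eta$ under which both minimax risks over $\mathcal F_\infty(\tau)$ are at least an absolute constant times $\eta(v\wedge n)$.*

**Lemma 2.** *Some admissible family has $v\ge\Phi/36$, and some admissible family has $v\ge\Psi/72$.*

## 5 Appendix

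**Proof of Lemma 1.** It suffices to obtain a lower bound of the stated order, since $F_\omega$ can then be scaled down. We use twice the inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$.

Let $\mathcal K_R(t)=R^{-1}\sin^2(Rt/2)/\sin^2(t/2)$ be the Fejér kernel. For $1\le i\le R$ put $I_{R,i}=[(i-1)/R,i/R)$ and
$$
\varphi_{R,i}(x)=\frac12\int_{I_{R,i}}\{\mathcal K_R(\pi(x-y))+\mathcal K_R(\pi(x+y))\}\,dy .
$$
These are nonnegative cosine polynomials of degree less than $R$, and they sum to one. Since $\mathcal K_R(t)\ge4R/\pi^2$ for $|t|\le\pi/R$, we have $\varphi_{R,i}\ge2/\pi^2$ on $I_{R,i}$.

When $R$ is a power of two with $2R\le2^k$, put $\psi_{k,R}(x)=\cos(\pi(2^k+R)x)$. Also put $\psi_{0,1}(x)=\cos(\pi x)$. Then $\psi_{k,R}\varphi_{R,i}\in V_k$, and any signed sum of these functions over $i$ is bounded by one. The frequency of $\psi_{k,R}$ is an odd multiple of $R$, so $\psi_{k,R}$ is odd about the midpoint of each $I_{R,i}$.

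(i) Cut $[0,1]$ into $2M$ equal intervals, and assign the labels to them by a uniformly random bijection. Let $h\in{\rm span}\{u_\ell:1\le\ell<2M\}$, and let $z\in\mathbb R^{2M}$ list its integrals over the intervals.

The integral of $u_\ell$ over the interval with midpoint $x$ is $u_\ell(x)(\sin\phi)/(2M\phi)$, where $\phi=\pi\ell/(4M)\le\pi/2$. The vectors of midpoint values of these $u_\ell$ are orthogonal, with squared norm $2M$. Hence $\|z\|_2^2\ge2\|h\|_2^2/(\pi^2M)$.

Given the bijection, $Z(h)=\int h\,\omega^\top\chi$ is a Rademacher sum whose coefficients are the differences of $z$ over $M$ disjoint pairs. The sum of their squares is at most $2\|z\|_2^2$. Its mean over the bijection is at least $\|z\|_2^2$, because the entries of $z$ sum to zero. Thus $\mathbb EZ(h)^2\ge\|z\|_2^2$ and $\mathbb EZ(h)^4\le12\|z\|_2^4$, so
$$
\mathbb E|Z(h)|\gtrsim\|h\|_2/\sqrt M .
$$

For $k<K$ let $R_k=\max(2^{k-1},1)$ and $h_{k,i}=\psi_{k,R_k}\varphi_{R_k,i}$. Integrating over $I_{R_k,i}$ gives $\|h_{k,i}\|_2^2\gtrsim1/R_k$. Define
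$$
F_{\omega,k}=a_k\sum_{i\le R_k}{\rm sgn}\{Z(h_{k,i})\}\,h_{k,i}.
$$
Then $\mathbb EZ(F_\omega)=\sum_{k,i}a_k\mathbb E|Z(h_{k,i})|\gtrsim M^{-1/2}\sum_k2^{k/2}a_k$. Fix a bijection that does at least as well as this average.

(ii) Let $\psi=\sum_k\epsilon_ka_k\psi_{k,M}$ with signs $\epsilon_k$, so that $\|\psi\|_2^2=\|a\|_2^2/2$. For random signs $\mathbb E\|\psi\|_4^4\le3\|a\|_2^4$. We can therefore fix signs with $\|\psi\|_1\ge\|a\|_2/\sqrt{24}$.

Since $\psi$ is odd about the midpoint of each $I_{M,i}$, there is a labelling with $\chi(x)={\rm sgn}\{\psi(x)\}e_i$ on $I_{M,i}$, the zero set of $\psi$ being split equally. Put $F_\omega=\psi\sum_i\omega_i\varphi_{M,i}$. Its part in $V_k$ is bounded by $a_k$, and
$$
\mathbb E\int F_\omega\,\omega^\top\chi=\sum_i\int_{I_{M,i}}|\psi|\varphi_{M,i}\ge\frac2{\pi^2}\|\psi\|_1.\qquad\square
$$

**Proof of Proposition 2.** *Step 1: moments of a cluster.* We show that the matrices $O_j$ can be chosen so that every cluster satisfies
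$$
\mathbb E[F_Cg_C]=c_0\sqrt{v_C},\qquad\mathbb EF_C^2\le2v_C. \tag{12}
$$
For type B this follows from Lemma 1 and the triangle inequality, since $\sum_j\|a_j\|_2=\sqrt{v_C}$.

For type A we have $g_C=(O_j\omega)^\top\chi_j(x_j)$ for each $j$. So the first identity follows from (11), whatever the $O_j$ are.

To bound the second moment, draw the $O_j$ independently and uniformly. Let $\phi_j(\omega,w)$ be the average of $F_{j,\omega}$ over $\chi_j^{-1}(w)$. Given $(\omega,w)$, the pair $(O_j\omega,O_jw)$ is uniform over all pairs with inner product $g_C$. Hence
$$
\mathbb E[F_{j,O_j\omega}(x_j)\mid\omega,w]=\mathbb E[\phi_j(\omega,w)\mid g_C]=\rho_jg_C .
$$
The last equality holds because the middle term is a function of a sign, has mean zero, and has inner product $\rho_j$ with that sign.

The summands of $F_C$ are independent given $(\omega,w)$. By (11),
$$
\mathbb EF_C^2\le\sum_j\|a_j\|_2^2+\Big(\sum_j\rho_j\Big)^2\le2M .
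$$
Fix matrices for which this bound holds. For both types, the second bound in (12) also holds when the covariates are independent and uniform, because then the cross terms vanish.

*Step 2: reduction to one point.* Let $P_0$ be the law under which the clusters are independent and the unused covariates are independent and uniform. Its marginals are uniform. Its coordinates split into independent groups of size at most $\Lambda$, so $P_0\in\mathcal P(\Lambda)$. The mixture $P=(1-\eta){\rm Unif}+\eta P_0$ also belongs to $\mathcal P(\Lambda)$, and its density is at least $1-\eta$.

Let the parameters $\theta=(\theta_C)$ be independent, and use the prior
$$
f=\delta\sum_CF_C\in\mathcal F_\infty(\tau),\qquad\delta=\delta_0\min(1,\sqrt{n/v}),\qquad\delta_0=(c_0/8)^2 .
$$
Let $\mathcal D$ be a sample of size $n$ from (1) under $P$. Draw one more point $X_0$ from $P_0$, with response $y_0$. Let $W$ consist of $X_0$ and its latent variables, and let $r^*$ be the Bayes mean squared error for predicting $F=f(X_0)$ from $(\mathcal D,W,y_0)$.

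Both minimax risks are at least $\eta r^*$. Indeed, the point at which the loss is evaluated comes from $P_0$ with probability $\eta$. On that event the statistician has no more information than $(\mathcal D,W,y_0)$, whether or not the point belongs to the sample.

Evaluate the signs $g_C$ at $W$, and put $G=\sum_C(v_C/v)^{1/2}g_C$. Given $\theta$, the pairs $(F_C,g_C)$ are independent and centered. Therefore
$$
\mathbb EG^2=1,\qquad\mathbb EG^4\le3,\qquad\mathbb E[FG]=c_0\delta\sqrt v,\qquad\mathbb EF^2\le2\delta^2v. \tag{13}
$$

*Step 3: $G$ is hard to predict.* Let $G_1=\mathbb E[G\mid\mathcal D,W]$ and $G_2=\mathbb E[G\mid\mathcal D,W,y_0]$. Conditioning on the other parameters and comparing with the model in which $F_C$ is absent, we bound the mutual information by
$$
I_C:=I(\theta_C;\mathcal D)\le\frac{n\delta^2\cdot2v_C}{2\sigma^2}=\delta^2v_C .
$$
Put $\gamma_C=\mathbb E[g_C\mid\mathcal D,W]$. For type A, Pinsker's inequality and the independence of the coordinates of $\omega$ give
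$$
\mathbb E\gamma_C^2=\frac1M\sum_{i\le M}\mathbb E\big(\mathbb E[\omega_i\mid\mathcal D]\big)^2\le\frac{2I_C}M\le2\delta^2 .
$$

For type B, let $\pi$ be the posterior of $\theta_C$ given $\mathcal D$, and let $\ell=\log(2N)$. Then $\mathbb E\gamma_C^2=\mathbb E\sum_\nu\{\pi(\nu,1)-\pi(\nu,-1)\}^2$. Pinsker's inequality bounds this by $2I_C\le2\delta^2\ell$. It is also at most $\mathbb E\max\pi$, which Fano's inequality bounds by $(I_C+\log2)/\ell\le\delta^2+1/\ell$. The smaller of the two bounds is at most $\delta^2+\sqrt2\delta\le3\delta$.

Given $\mathcal D$, the $\gamma_C$ are independent and centered. It follows that $\mathbb EG_1^2\le3\delta_0$.

Now let $\pi_1$ and $\pi_2$ be the posteriors of $\theta$ given $(\mathcal D,W)$ and given $(\mathcal D,W,y_0)$. By the Cauchy–Schwarz inequality,
$$
(G_2-G_1)^2\le\|\pi_2-\pi_1\|_1\sum_\theta G^2\{\pi_1(\theta)+\pi_2(\theta)\}.
$$
Pinsker's inequality gives $\mathbb E\|\pi_2-\pi_1\|_1^2\le2I(\theta;y_0\mid\mathcal D,W)\le\mathbb EF^2/n\le2\delta_0^2$. With $\mathbb EG^4\le3$, a second use of Cauchy–Schwarz yields $\mathbb E(G_2-G_1)^2\le2\sqrt6\,\delta_0$. Hence
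$$
\mathbb EG_2^2=\mathbb EG_1^2+\mathbb E(G_2-G_1)^2\le8\delta_0 .
$$

*Step 4.* Let $\hat F=\mathbb E[F\mid\mathcal D,W,y_0]$. By (13),
$$
\sqrt{r^*}\ge\mathbb E[(F-\hat F)G]=\mathbb E[FG]-\mathbb E[FG_2]\ge\delta\sqrt v\,(c_0-4\sqrt{\delta_0})=\tfrac12c_0\delta_0\sqrt{v\wedge n}.\qquad\square
$$

**Proof of Lemma 2.** *The bound for $\Phi$.* For a set $C$ of at most $\Lambda$ rows, put
$$
\Phi(C)=\inf_{K\ge0}\Big\{\sum_{j\in C}S_j(K)+\Big(\sum_{j\in C}t_j(K)\Big)^2\Big\}.
$$
If $\Phi(C)\ge2$, choose $M=2^{K-1}$ with $2M\le\Phi(C)<4M$. Then (10) holds, so $C$ is of type A. If $\Phi(C)<2$, use type B with $N=1$, and note that $T_C^2\ge\Phi(C)$. In both cases $C$ uses $|C|$ covariates and $v_C\ge\Phi(C)/4$.

Let $m_j=\inf_K\{S_j(K)+\Lambda t_j(K)^2\}$. Sort the rows by decreasing $m_j$, and cut them into consecutive groups $C_1,C_2,\dots$ of size $\Lambda$, the last possibly smaller. Taking $A=C_1$ in $H_\Lambda$ gives
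$$
\Phi\le\Phi(C_1)+\sum_{j\notin C_1}m_j .
$$
Suppose $|C_i|=\Lambda$, and let $m=\min_{j\in C_i}m_j$. For each $K$, either at least half of the rows in $C_i$ have $S_j(K)\ge m/2$, or at least half have $t_j(K)^2\ge m/(2\Lambda)$. Thus $8\Phi(C_i)\ge\Lambda m\ge\sum_{j\in C_{i+1}}m_j$. Summing over $i$ gives $\Phi\le9\sum_i\Phi(C_i)\le36v$.

*The bound for $\Psi$.* Return to the order $t_1\ge\dots\ge t_p$, and form consecutive groups $C=\{a,\dots,b\}$ from left to right. Close a group as soon as $T_C^2\ge L_b$, and call it saturated. Otherwise close it when it has $\Lambda$ rows or $b=p$, and call it unsaturated. Put $v_C'=T_C^2\wedge L_b$. In a saturated group with $b>a$,
$$
\Big(\sum_{a\le j<b}t_j\Big)^2<L_{b-1}\le L_a\wedge2L_b .
$$
We choose $J$ and $A$ in (8) as follows.

- Put every saturated group except the first into $J$. Each costs at most $2L_a$, which is at most twice the $v'$ of the preceding saturated group.
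- Put every unsaturated group except the first outside $J\cup A$. The preceding unsaturated group $C'$ has exactly $\Lambda$ rows, so the cost is $\Lambda\sum_{j\in C}t_j^2\le T_{C'}^2=v'_{C'}$.
- Let $v'_1$ and $v'_2$ belong to the first saturated and the first unsaturated group, and be zero if the group is absent. Put the last row of the first saturated group into $J$, at cost at most $v_1'$. Put the other rows of these two groups into $A$, at cost at most $(\sqrt{2v_1'}+\sqrt{v_2'})^2\le3(v_1'+v_2')$.

Adding up, $\Psi\le6\sum_Cv'_C$.

Make each group a cluster of type B with $N=\lfloor\sqrt{p/b}\rfloor$. Since $L_b\le4\log(2N)$, we have $v_C\ge v_C'/4$. Each cluster uses at most $\sqrt{pb}\le p$ covariates, and together they use at most $\sum_j\sqrt{p/j}\le2p$.

Start from one family per cluster, and merge two families whenever their union is admissible. At the end any two families together use more than $p$ covariates, so at most three remain. One of them has $v\ge\Psi/72$. $\square$

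**Proof of Theorem 1.** Combine Proposition 2 and Lemma 2. For $\Lambda=1$ all coordinates are independent under $P_0$, so $P$ is uniform. $\square$

**Proof of Theorem 2.** Condition on the design, and identify a function $g$ with the vector $(g(X_i)/\sqrt n)_{i\le n}$. Then $\|\cdot\|_n$ is the Euclidean norm $\|\cdot\|$, and the noise is $z\sim N(0,I_n)$. We use Gaussian concentration in the following form. If $Z$ is a 1-Lipschitz function of $z$ and $\mathbb P(Z\le a)\ge1/2$, then $\mathbb P(Z>a+x)\le e^{-x^2/2}$ for $x\ge0$.

*Step 1: the dual of the penalty.* Let ${\rm pen}^*(z)=\sup\{\langle z,\sum_jh_j\rangle:{\rm pen}(h)\le1\}$ and
$$
Z_j=\sup\Big\{\langle z,h_j\rangle-3\sum_k2^{k/2}\|h_{j,k}\|:\ \|h_j\|\le1\Big\}.
$$
The variable $Z_j$ is nonnegative and 1-Lipschitz. It vanishes if, for every $k$, the projection of $z$ on block $(j,k)$ has norm at most $3\cdot2^{k/2}$. This event has probability at least $1-\sum_ke^{-2^{k+1}}>1/2$. Hence $\mathbb Ee^{Z_j^2/4}\le2$.

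Define $Z\ge0$ by $e^{Z^2}=p^{-1}\sum_je^{Z_j^2/4}$, so that $\mathbb EZ\le1$. The $j$-th largest of $Z_1,\dots,Z_p$ is at most $2(1+Z)\sqrt{L_j}$. By the rearrangement inequality ${\rm pen}^*(z)\le3+2Z$, and therefore $\mathbb E\,{\rm pen}^*(z)\le5$.

*Step 2: an oracle inequality.* For a subspace $E$ with orthogonal projection $\Pi$, let
$$
Z_E=\sup\Big\{\langle z,D\rangle-20\,{\rm pen}(h):\ D-\sum_jh_j\in E,\ \|D\|\le1\Big\}.
$$
We have $\langle z,D\rangle=\langle\Pi z,D\rangle+\langle z-\Pi z,\sum_jh_j\rangle$. Jensen's inequality and Step 1 give $\mathbb E\,{\rm pen}^*(z-\Pi z)\le5$. Two uses of Markov's inequality then show that $Z_E\le2\sqrt{\dim E}$ with probability at least $1/2$.

Fix a competitor $(\bar\kappa,\bar g,\bar h)$ with fitted function $\bar f$. We have $\dim E_\kappa\le\Delta(\kappa)$ and
$$
\sum_\kappa e^{-\Delta(\kappa)}\le\sum_{m\ge0}\Big(\sum_{i\ge1}e^{1-2^i}\Big)^m\le2 .
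$$
By concentration and a union bound, there is a variable $\zeta\ge0$ with $\mathbb E\zeta^2\le4$ such that
$$
Z_{E_\kappa+E_{\bar\kappa}}\le4\{\Delta(\kappa)+\Delta(\bar\kappa)\}^{1/2}+\zeta\qquad\text{for all }\kappa .
$$
For $D=\hat f-\bar f$, homogeneity and the triangle inequality for ${\rm pen}$ give
$$
2\langle z,D\rangle\le\tfrac14\|D\|^2+128\{\Delta(\hat\kappa)+\Delta(\bar\kappa)\}+8\zeta^2+40\{{\rm pen}(\hat h)+{\rm pen}(\bar h)\}.
$$
Compare the values of (9) at the estimator and at the competitor, and use $\|D\|^2\le2\|\hat f-f\|^2+2\|\bar f-f\|^2$. Conditionally on the design, we obtain
$$
\mathbb E\|\hat f-f\|^2\le3\|\bar f-f\|^2+512\{\Delta(\bar\kappa)+{\rm pen}(\bar h)\}+66. \tag{14}
$$

*Step 3: the competitor.* Expectations now include the design. Relabel the covariates so that $\|f_{j,k}\|_2\le\tau_{j,k}$. Take any $K_1,\dots,K_p$, and let $\Phi'$ be the resulting value in the first line of (8). Take a minimizer $J$ in the second line that contains no zero row.

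Call $(j,k)$ *retained* if $j\in J$ and $k<K_j$, and let $\bar f$ be the sum of the retained $f_{j,k}$. By (7),
$$
\mathbb E\|\bar f-f\|_n^2\le4(\Phi'+\Psi). \tag{15}
$$

Let $m$ be the largest index with $t_m^2\ge L_m$, or zero if there is none. Every $j\le m$ contributes at least $L_m$ to $\Psi$, whether or not it lies in $J$. So $mL_m\le\Psi$.

Let $\bar g$ be the sum of the retained blocks with $j\le m$ and $\tau_{j,k}\ge2^{k/2}$. The smallest $\bar\kappa$ that covers these blocks has $\Delta(\bar\kappa)\le2\Phi'+\Psi$. Let $\bar h$ consist of the other retained blocks.

The first sum in ${\rm pen}(\bar h)$ has expectation at most $\Phi'+\Psi$. Indeed, the blocks with $\tau_{j,k}<2^{k/2}$ contribute at most $\Phi'$. The other blocks lie in rows $j\in J':=\{j\in J:j>m\}$, and in each such row they contribute at most $t_j^2\le\sqrt{L_j}\,t_j=L_j\wedge(\sqrt{L_j}\,t_j)$.

*Step 4: the sorted sum.* Let $\xi_j=\|\bar h_j\|_n$, and let ${\rm rk}(j)$ be its rank in decreasing order. The second sum in ${\rm pen}(\bar h)$ is $\sum_jL_{{\rm rk}(j)}^{1/2}\xi_j$.

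In the rows $j\le m$, every block of $\bar h$ has $\tau_{j,k}^2\le2^{k/2}\tau_{j,k}$. These rows therefore contribute in expectation at most
$$
\frac12\sum_{j\le m}(L_j+\mathbb E\xi_j^2)\le mL_m+\Phi'/2 .
$$

For the other rows, put $\ell_j=\log_+\{j/{\rm rk}(j)\}$. For $j\in J'$,
$$
L_{{\rm rk}(j)}^{1/2}\xi_j\le L_j^{1/2}\xi_j+\frac{\xi_j^2}{2t_j}+\frac{t_j\ell_j}2 .
$$
Since $\mathbb E\xi_j^2\le t_j^2$, the first two terms sum in expectation to at most $3\Psi/2$.

It remains to bound $\sum_{j\in J'}t_j\ell_j$ when $J'$ is nonempty. Let $j'=\max J'$. The ranks are distinct, so $\sum_{j\le i}\ell_j\le\sum_{r\le i}\log(i/r)\le i$ for every $i$. Summation by parts against the nonincreasing sequence $t_{\max(j,m+1)}$ gives
$$
\sum_{j\in J'}t_j\ell_j\le m\,t_{m+1}+\sum_{m<j\le j'}t_j .
$$
The first term is at most $mL_m\le\Psi$.

Removing $j'$ from $J$ cannot decrease the expression in (8), so $\Lambda t_{j'}^2\ge\sqrt{L_{j'}}\,t_{j'}$. Hence $t_j\le\Lambda t_j^2$ for all $j\le j'$. Let $A\subseteq J^c$ attain the minimum in the term $H_\Lambda$ of $\Psi$. In the last sum, the indices outside $A$ contribute at most $\Psi$, and those in $A$ contribute at most $\sqrt\Psi$.

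Altogether $\mathbb E\,{\rm pen}(\bar h)\lesssim\Phi'+\Psi+1$. Insert these bounds and (15) into (14), and let $\Phi'$ decrease to $\Phi$. $\square$

**Proof of Theorem 3.** The lower bound is Theorem 1 with $\eta=1/2$. For the upper bound let $Q=\sup_{\mathcal T}Q_\Lambda$. If $1\le Q\le n$, use Theorem 2. If $Q>n$, estimate $f(X_i)$ by $y_i$.

If $Q<1$, use the estimator zero. For any choice of $K_j$ with value $\Phi'<1$, each block with $k<K_j$ costs $2^{k/2}\tau_{j,k}\ge\tau_{j,k}$. By (7), $\|f\|^2_{L_2(P)}\le2\Phi'^2+4\Phi'\le6\Phi'$. Let $\Phi'$ decrease to $\Phi$. $\square$

**Proof of Corollaries 1–3.** After rescaling, all radii equal $\sqrt n$ and all risks are multiplied by $n$. Put $d=n^{1/(2\alpha+1)}$ and $L=\log(ep)$.

The lower bounds use profiles with $m$ nonzero rows, all equal to a sequence $a$. With $t=\|a\|_2$ and $b_m=m\wedge\Lambda$, such a profile satisfies
$$
Q_\Lambda\gtrsim m\sum_k\min\{2^k,\,2^{k/2}a_k,\,b_ma_k^2\}+m\min\{L_m,\,L_m^{1/2}t,\,b_mt^2\}. \tag{16}
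$$
To see this, note that $H_\Lambda\ge mb_mx^2/16$ whenever at least $m/2$ of its arguments are at least $x$. For every row, $S_j(K_j)+b_mt_j(K_j)^2$ is at least the sum over $k$ in (16). So one of these two terms is at least half that sum for at least half of the rows, which gives the first part. The second part follows because at least half of the rows lie in $J$ or at least half lie outside it.

*Corollary 1.* We have $\Psi\le\sum_{j\le s}L_j\le2sL_s$. Conversely, (16) with $m=s$ and the single entry $a_0=\sqrt n$ gives $Q_\Lambda\gtrsim s(L_s\wedge n)$.

For a common $K$, Hölder's inequality gives
$$
\Phi/s\lesssim d+\sqrt n\,\big\|(2^{k(1/2-\alpha)})_{d<2^k<2^K}\big\|_{\ell_{r'}}+bn2^{-2\alpha K},\qquad 1/r+1/r'=1 .
$$
Let $K\to\infty$ if $\alpha>1/2$, and take $2^K\asymp db^{2/(2\alpha+1)}$ otherwise. This yields $\Phi\lesssim sd\Gamma$.

For the reverse inequality use (16) with $m=s$. If $\alpha\ne1/2$, take the single entry $a_k=\sqrt n2^{-\alpha k}$, where $2^k\asymp d$ for $\alpha>1/2$ and $2^k\asymp db^{2/(2\alpha+1)}$ for $\alpha<1/2$.

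If $\alpha=1/2$, take $a_k=d2^{-k/2}N^{-1/r}$ on the $N\asymp\log(eb)$ levels with $d\le2^k<2d\sqrt b$. Since $N\lesssim\sqrt b$, each of these levels contributes at least a constant times $dN^{-1/r}$ to the sum in (16).

*Corollary 2.* The components have mean zero, so $\|f\|_\infty\le1$ implies $\sum_j\|f_j\|_\infty\le2$. It therefore suffices to prove the upper bound for the first class.

We have $\Psi\le sL\wedge\sqrt{nL}$, and $\Phi\lesssim sd$ by Corollary 1. For any $K$ we may either keep all levels or discard those from $K$ on. Using $\sum_jt_j\le\sqrt n$ and $t_j(K)\le\sqrt n2^{-\alpha K}$, we get
$$
\Phi\lesssim\sqrt n\,2^{K/2}(1+s2^{-\alpha K}),\qquad\Phi\lesssim\sqrt n\,2^{K/2}+\Lambda n2^{-\alpha K}.
$$
Optimizing over $K$ gives the other two terms in the first minimum.

For the lower bound, each profile below has one nonzero level, with $ma_k\le\sqrt n$ and $2^{\alpha k}a_k\le\sqrt n$. So $\mathcal F_\infty(\tau)$ lies in both classes, and we apply Theorem 1 and (16).

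- If $s\le d^\alpha$, take $m=s$, the least $k$ with $2^k\ge d$, and $a_k=\sqrt n2^{-\alpha k}$. This gives $Q_\Lambda\gtrsim sd$.
- If $s>d^\alpha$, take $m=\lfloor s\wedge(\Lambda\sqrt n)^{2\alpha/(2\alpha+1)}\rfloor$, the least $k$ with $2^{\alpha k}\ge m$, and $a_k=\sqrt n2^{-\alpha k}$. Since $m\ge d^\alpha/2$, this gives $Q_\Lambda\gtrsim n\wedge(\sqrt n\,m^{1/(2\alpha)})$.
- Take $m=s\wedge\lceil\sqrt{n/L}\rceil$ and $a_0=\sqrt n/m$. Since $L_m\ge L/2$, this gives $Q_\Lambda\gtrsim sL\wedge\sqrt{nL}\wedge n$.

*Corollary 3.* Let $x_j$ be the $\ell_2$ norm of $(2^{\alpha k}\tau_{j,k})_k$. Keep or discard each row entirely, and take $A=\emptyset$. This gives
$$
Q_\Lambda\lesssim\sum_j(\sqrt L\,x_j)\wedge(\Lambda x_j^2)\le L^{1-q/2}\Lambda^{q-1}\sum_jx_j^q\le L^{1-q/2}\Lambda^{q-1}n^{q/2}.
$$
If $L\le n$, use (16) with $a_0=\sqrt L/\Lambda$ and $m=\lfloor(\sqrt n/a_0)^q\rfloor$. Here $\Lambda\le m\le\sqrt p$, so $Q_\Lambda\gtrsim mL/\Lambda$, which matches the upper bound. If $L>n$, a single row with $a_0=\sqrt n$ gives $Q_\Lambda\gtrsim n$. $\square$

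**Proof of Proposition 1.** Write $Q=Q_\Lambda(\tau)$, which we may assume positive. Take $\bar f$ as in Step 3 of the proof of Theorem 2, with $\Phi'<2Q$, and delete its blocks with $k\ge k^*$.

These blocks have $2^k>\Phi'$, so each costs $2^{k/2}\tau_{j,k}$ in $\Phi'$. Their norms therefore sum to at most $\Phi'/\sqrt{2Q}\le\sqrt{2Q}$. With (15), the expected approximation error is $O(Q)$.

By Jensen's inequality, the groups above the baseline contribute $O(\Phi')$ to the expectation of the sum in (5). The baseline group of a row $j\in J$ has $L_2$ norm at most $t_j$, and $L_j\ge L_1/2$ because $j\le\sqrt p$. The baseline groups thus contribute $O(\Psi)$. $\square$
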